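\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Minimum Number of Probes for Fractional-Order Networks with Prescribed Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the number of dedicated probes needed to observe a discrete-time fractional-order network depends on its orders. The orders are prescribed positive non-integers, which may coincide or satisfy arithmetic relations. The coupling weights are generic, and the recording may be as long as needed.

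For undirected networks we determine the unobservable subspace exactly. It depends on the orders only through which of them are equal, and a minimum placement is obtained from one bipartite matching per order. For directed networks, any two distinct orders already make the problem hard, even on acyclic graphs. Approximating the minimum number of probes within some logarithmic factor is NP-hard. Deciding whether one given probe suffices is at least as hard as testing whether a symbolic determinant is nonzero, and is equivalent to that problem when the two orders are rational.
\end{abstract}

\section{INTRODUCTION}

Fractional-order models of brain activity assign to each region an order, which describes its memory, and couple the regions through a matrix~\cite{survey}. Pequito, Bogdan and Pappas~\cite{source} posed the problem of placing the fewest probes, each measuring one state variable, that make such a model structurally observable. Their definition lets the coupling weights vary and holds the orders fixed. The orders therefore need not be in general position. For instance, the $64$ orders estimated in~\cite{source} lie between $0.97$ and $1.28$, so a model that keeps two decimals must repeat many of them. A model that assigns one order to each tissue type repeats them by design. This raises a question that appears not to have been studied: \emph{how many probes do coincidences among the orders cost?}

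Two lines of work are closest to this question. For fractional-order systems, the rank test for observability is due to Guermah, Djennoune and Bettayeb~\cite{guermah}. Later work treats sensor selection for numerically specified models~\cite{gupta,survey}, the effect of memory on the number of driven nodes and the time to control~\cite{reed}, and the steering of the orders themselves~\cite{varalda}. The graph criterion in~\cite[Theorem~3]{source} uses only the zero patterns of the state transition matrices. The entries of these matrices are not independent, and Section~\ref{sec:example} shows that this criterion is not sufficient.

For linear time-invariant (LTI) systems, Lin's theorem~\cite{lin} and its multi-output form reduce structural observability to accessibility and a matching condition. Minimum placement then takes polynomial time~\cite{pka}, although it is hard to approximate for numerically specified matrices~\cite{olshevsky}. The same conditions govern undirected networks with symmetric weights~\cite{mousavi,menara,li}. Matroid conditions are available for finite-dimensional systems with some fixed parameters~\cite{murota,zhangzhou}. These results rest on a finite-dimensional time-invariant state space, which a fractional-order system lacks. They do answer our question when all orders are equal.

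\textbf{Main Contribution:} For positive non-integer orders, generic weights and an unrestricted horizon, we solve the placement problem on every undirected graph (Theorems~\ref{thm:undirected} and~\ref{thm:algorithm}). A connected graph needs exactly
\[
\max\Big\{1,\ \sum_{c}\big(|\V_c|-\mu(\V_c)\big)\Big\}
\]
probes. Here the $\V_c$ are the classes of vertices of equal order, and $\mu(\V_c)$ is the largest number of vertices of $\V_c$ that can be assigned distinct neighbors. The case of one class recovers the criterion of~\cite{mousavi,menara,li} for dedicated sensors. On directed graphs, in contrast, any two distinct orders suffice to encode every symbolic determinant (Theorem~\ref{thm:edmonds}) and every set cover instance (Theorem~\ref{thm:cover}).

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects the tools. The results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:conclusions} lists what remains open.

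\section{Problem Statement}\label{sec:problem}

Fix positive non-integer orders $\alpha_1,\ldots,\alpha_n$. Let $\beta_1,\ldots,\beta_r$ be their distinct values, and partition $\V=\{1,\ldots,n\}$ into the \emph{order classes} $\V_c=\{i:\alpha_i=\beta_c\}$. Consider the system
\begin{equation}\label{eq:system}
x_{k+1}=\sum_{j=0}^{k}A_jx_{k-j},\qquad y_k=\mathbb I_n^{\J}x_k\qquad(k\ge0),
\end{equation}
where $\mathbb I_n^{\J}$ consists of the rows of the identity indexed by the probe set $\J\subseteq\V$, and
\[
A_0=A+(1-\theta)\diag(\alpha_i),\qquad A_j=\diag\Big((-1)^j\tbinom{\alpha_i}{j+1}\Big)\quad(j\ge1).
\]
The constant $\theta\in\{0,1\}$ covers two conventions for the coupling matrix $A$. With $\theta=0$, \eqref{eq:system} is the Gr\"unwald--Letnikov model $\Delta^{\boldsymbol\alpha}x_{k+1}=Ax_k$. With $\theta=1$ we have $A_0=A$, as written in~\cite{source}. Every lemma and theorem below holds for both.

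Write $x_k=G_kx_0$, so that $G_0$ is the identity, and let $\mathcal O_K$ be obtained by stacking $\mathbb I_n^{\J}G_0,\ldots,\mathbb I_n^{\J}G_{K-1}$. The \emph{unobservable subspace} is $\mathcal U(A,\J)=\bigcap_K\ker\mathcal O_K$. As in~\cite{guermah,source}, the system is \emph{observable} if some $\mathcal O_K$ has rank $n$, that is, if $\mathcal U(A,\J)=\{0\}$.

Let $\mathcal D=(\V,\mathcal E)$ be a digraph, with loops allowed. A \emph{realization} of $\mathcal D$ is a real matrix $A$ with $A_{ji}=0$ whenever $i\to j$ is not an edge. The pair $(\mathcal D,\J)$ is \emph{structurally observable} if some realization is observable. The minors of $\mathcal O_K$ are polynomials in the weights, so almost every realization is then observable. In particular, we may restrict attention to realizations whose edge weights are all nonzero.

\medskip
\noindent$\mathcal P_1$\quad Given $\mathcal D$ and the orders, find a set $\J$ of minimum cardinality for which $(\mathcal D,\J)$ is structurally observable.
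\medskip

By Lemma~\ref{lem:horizon} below, $\mathcal P_1$ is also the placement problem for each fixed horizon $K\ge\binom{n+r}{r+1}$. We do not treat shorter horizons.

\section{PRELIMINARIES AND TERMINOLOGY}\label{sec:prelim}

We first pass to generating functions. Put $X=\sum_{k\ge0}x_kw^k$ and $t=1-w$, and define $t^\gamma\in\R[[w]]$ by the binomial series. Then the recursion in~\eqref{eq:system} reads
\begin{equation}\label{eq:gen}
MX=x_0,\qquad M=D-wA,\qquad D=\diag(d_1,\ldots,d_n),
\end{equation}
where $d_i=d(\alpha_i)$ and $d(\gamma)=t^\gamma+\theta\gamma w$. An initial state is unobservable exactly when $X_j=0$ for all $j\in\J$.

The coefficient of $w^k$ in $t^\gamma$ is a polynomial of degree $k$ in $\gamma$. By the Vandermonde determinant, a nontrivial combination of $N$ distinct powers of $t$ therefore vanishes to order less than $N$ at $w=0$. In particular, distinct powers are linearly independent.

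\begin{lemma}\label{lem:horizon}
For all $A$, all $\J$ and all $K\ge\binom{n+r}{r+1}$, we have $\ker\mathcal O_K=\mathcal U(A,\J)$.\fin
\end{lemma}

\begin{IEEEproof}
The series $(\det M)X_j=(\adj(M)x_0)_j$ is a form of degree $n-1$ in $1,t,t^{\beta_1},\ldots,t^{\beta_r}$. It is thus a combination of at most $\binom{n+r}{r+1}$ powers of $t$. If it vanishes to order $K$, then it is zero, and so is $X_j$.
\end{IEEEproof}

The next lemma records two ways in which different orders are independent. Put $z(\gamma)=w/d(\gamma)=w+O(w^2)$. This series is transcendental over $\R$.

\begin{lemma}\label{lem:kernels}
\begin{enumerate}
\item[(i)] The series $1/d(\beta_1),\ldots,1/d(\beta_r)$ are linearly independent over $\R$.
\item[(ii)] Any two distinct positive non-integers can be named $\alpha,\beta$ so that $z(\beta)$ is not a rational function of $z(\alpha)$.\fin
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
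(i) For $\theta=0$ the series are distinct powers of $t$. For $\theta=1$, a linear relation extends by analyticity to $0<t\le1$. As $t\downarrow0$,
\[
\frac{w}{d(\beta)}=\frac1\beta-\frac{t^\beta}{\beta\, d(\beta)}=\frac1\beta-\frac{t^\beta}{\beta^2}\,(1+o(1)).
\]
In a nontrivial relation the constants must cancel. The smallest $\beta_c$ that occurs then dominates the remaining terms, a contradiction.

(ii) Otherwise $1/z(\alpha)$ and $1/z(\beta)$ generate the same field over $\R$, so each is a M\"obius transform of the other. Both equal $1/w+O(1)$, so they differ by a constant. Then $t^\beta-t^\alpha$ is a constant multiple of $1-t$. This is impossible because $0,1,\alpha,\beta$ are distinct.
\end{IEEEproof}

Let $R\subset\R[[w]]$ be the span of the powers $t^\gamma$ with $\gamma$ in the group $\mathbb Z+\sum_i\mathbb Z\alpha_i$, and let $L$ be its field of fractions. This group is free abelian of finite rank. Hence, whatever relations the orders satisfy, $R$ is a ring of Laurent polynomials in finitely many variables, and it has unique factorization. We use three kinds of valuations of $L$, all trivial on $\R$. For $0\ne f\in R$,
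\begin{itemize}
\item $\nu_p(f)$ is the multiplicity in $f$ of the irreducible element $p\in R$;
\item $\nu_0(f)$ is the smallest exponent of $t$ in $f$;
\item $\nu_\infty(f)$ is minus the largest exponent of $t$ in $f$.
\end{itemize}
Each valuation equals $+\infty$ at $0$. For $f\in L$,
\begin{equation}\label{eq:liouville}
\nu_p(f)\ge0\ \text{ for all }p,\quad \nu_0(f)\ge0,\quad \nu_\infty(f)>0\qquad\Longrightarrow\qquad f=0.
\end{equation}
Indeed, the first condition puts $f$ in $R$, and the other two leave no possible exponent. Given indeterminates $a$, a valuation extends to $L[a]$ as the minimum over the coefficients, and then to a valuation of $L(a)$ by Gauss's lemma. Applying~\eqref{eq:liouville} to each coefficient shows that it also holds for $f\in L[a]$.

Next we turn to graphs. For $W\subseteq\V$, the principal submatrices on $W$ are denoted by $A_W$ and $M_W$, with determinant $1$ if $W=\emptyset$. Let $\mathcal B(W)$ be the bipartite graph that joins column $i\in W$ to row $j\in\V$ when $i\to j$ is an edge. Let $\mu(W)$ be the size of a maximum matching of $\mathcal B(W)$.

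We call $\mathcal D$ \emph{undirected} if the reverse of each edge is an edge. Its \emph{generic symmetric matrix} has one indeterminate $A_{ij}=A_{ji}=a_{ij}$ for each undirected edge or loop, and zeros elsewhere. A set $W$ is \emph{coverable} if it has a permutation $\sigma$ such that $i\to\sigma(i)$ is an edge for each $i\in W$. The empty set is coverable. So is the vertex set of a path with an even number of vertices, by pairing consecutive vertices. The following facts are known (see~\cite[Lemma~1]{li} for the second), and we include a short proof.

\begin{lemma}\label{lem:symmetric}
Let $A$ be the generic symmetric matrix of an undirected graph.
\begin{enumerate}
\item[(i)] $\det A_W\ne0$ if and only if $W$ is coverable. These determinants share no monomial for different sets $W$.
\item[(ii)] The columns of $A$ indexed by $W$ have rank $\mu(W)$ over $\R(a)$.\fin
\end{enumerate}
\end{lemma}

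\begin{IEEEproof}
(i) The monomial $\prod_{i\in W}a_{i\sigma(i)}$ determines $W$, and it determines the cycles of $\sigma$ up to orientation. Hence it determines the sign of $\sigma$, and nothing cancels.

(ii) The rank is at most $\mu(W)$, since a nonzero minor yields a matching. Conversely, a maximum matching is an injection from some $W_0\subseteq W$ to $\V$ along edges. It splits into disjoint cycles in $W_0$ and paths whose last vertex alone lies outside $W_0$. Delete the last vertex of each path with an odd number of vertices. What remains is a coverable set containing $W_0$, so the columns in $W_0$ are independent by (i).
\end{IEEEproof}

Finally, we recall two computational problems. \emph{Set cover} asks for the fewest of $m$ given sets that cover $N$ elements. There is a constant $c_0>0$ such that approximating it within $c_0\ln(m+N)$ is NP-hard~\cite{dinur}.

\emph{Edmonds' problem}~\cite{edmonds} asks whether a square matrix of integer linear forms in variables $\xi_1,\ldots,\xi_m$ has nonzero determinant. It has a randomized polynomial-time algorithm~\cite{lovasz}, and we know of no deterministic one. A deterministic one would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no arithmetic formulas of polynomial size~\cite{ki}. We use a standard normal form, obtained by Higman's linearization~\cite{higman}; compare~\cite{valiant}.

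\begin{lemma}\label{lem:normal}
Edmonds' problem reduces in polynomial time to the case in which each entry is zero or a single variable.\fin
\end{lemma}

\begin{IEEEproof}
Put $T(f,g,h)=f-gh$. Then $-1=T(0,1,1)$, $f+g=T(f,g,-1)$ and $gh=T(0,g,T(0,h,1))$. Using binary expansions, every entry has a formula of polynomial size in $T$, with leaves $0$, $1$ and variables. If entry $(i,j)$ is $T(f,g,h)$, replace it by $f$ and add a row and a column. Put $g$ in row $i$ of the new column, $h$ in column $j$ of the new row, $1$ in the corner, and zeros elsewhere. This preserves the determinant and removes one occurrence of $T$. When none remains, replace every entry $1$ by the same new variable, which homogenizes the determinant.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We begin with undirected networks, and then show what changes when edges have a direction.

There is one evident way for activity to escape the probes. If $x_0$ is supported in a single class $\V_c$ and $Ax_0=0$, then $X=x_0/d(\beta_c)$ solves~\eqref{eq:gen}. The active vertices evolve in proportion, and their effects on each neighbor cancel at all times. Hence, for every $A$,
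\begin{equation}\label{eq:silent}
\mathcal U(A,\J)\ \supseteq\ \mathcal S(A,\J):=\bigoplus_{c=1}^r\big\{x:\ \operatorname{supp}x\subseteq\V_c\setminus\J,\ Ax=0\big\}.
\end{equation}
Our first result says that, on an undirected graph with a probe in each component, there is generically no other way.

\begin{theorem}\label{thm:undirected}
Let $\mathcal D$ be undirected, let the orders be any positive non-integers, and let $\J$ meet every connected component. Then, for almost every symmetric realization and also for almost every realization,
\[
\mathcal U(A,\J)=\mathcal S(A,\J),\qquad
\dim\mathcal U(A,\J)=\sum_{c=1}^r\big(|\V_c\setminus\J|-\mu(\V_c\setminus\J)\big).
\]
\fin
\end{theorem}

The proof applies~\eqref{eq:liouville} to the interaction term $AX$ of an unobservable trajectory. In the next two lemmas, $A$ is the generic symmetric matrix and $M=D-wA$ has entries in $R[a]$. The first lemma removes the poles that move with the weights. It adapts the classical principle that weight-dependent modes of an accessible LTI system are generically observable~\cite{murota,li}.

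\begin{lemma}\label{lem:moving}
Let $\J$ meet every component, let $x\in\R[a]^n$, and suppose that $X=M^{-1}x\in L(a)^n$ vanishes on $\J$. Then $X\in L[a]^n$.\fin
\end{lemma}

\begin{IEEEproof}
Suppose not. Let $q\in L[a]$ be the least common denominator of the entries of $X$, and let $\pi$ be a nonconstant irreducible factor of $q$. Let $F$ be the field of fractions of $L[a]/(\pi)$. The image $\bar X\in F^n$ of $qX$ is nonzero and satisfies $M\bar X=0$. Its support $W$ is disjoint from $\J$.

Each principal minor $\det M_U$ is a nonzero polynomial in $a$, since its constant term is $\prod_{i\in U}d_i$. It involves only weights of edges inside $U$, and so does each of its factors. From $M_W\bar X_W=0$ we get $\pi\mid\det M_W$, so $\pi$ involves only edges inside $W$. Choose an endpoint $i$ of an edge whose weight occurs in $\pi$. Then $\pi\nmid\det M_{W\setminus\{i\}}$.

It follows that $M_W$ has a one-dimensional kernel over $F$, spanned by the image of the $i$-th column $\eta$ of $\adj(M_W)$. This image is a nonzero multiple of $\bar X_W$. Hence no entry of $\eta$ is divisible by $\pi$.

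Since $\J$ meets every component, some vertex $v\notin W$ has a neighbor in $W$. As $w$ is a unit of $L$, row $v$ of $M\bar X=0$ gives
\[
\pi\ \Big|\ \sum_{u\in W,\ u\text{ adjacent to }v}a_{vu}\,\eta_u .
\]
The $a_{vu}$ in this sum are distinct indeterminates that occur in neither $\pi$ nor $\eta$. Differentiating with respect to one of them gives $\pi\mid\eta_u$, a contradiction.
\end{IEEEproof}

The second lemma bounds the remaining singularities of $X_v$ using the order of $v$ alone, however long the paths that lead to $v$.

\begin{lemma}\label{lem:fixed}
For each valuation $\nu$ introduced in Section~\ref{sec:prelim} and all $u,v\in\V$,
\[
\nu\big((M^{-1})_{vu}\big)\ \ge\ -\max\{\nu(w),\nu(d_v)\}.
\]
\fin
\end{lemma}

\begin{IEEEproof}
Put $\omega(W)=|W|\,\nu(w)+\sum_{i\notin W}\nu(d_i)$. We have
\[
\det M=\sum_{W\subseteq\V}(-w)^{|W|}\det A_W\prod_{i\notin W}d_i .
\]
By Lemma~\ref{lem:symmetric}(i), it follows that
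\begin{equation}\label{eq:valdet}
\nu(\det M)=\min\{\omega(W): W\text{ coverable}\}.
\end{equation}
The usual expansion of a cofactor along paths is
\[
(\adj M)_{vu}=\sum_P w^{|P|-1}\,a_P\,\det M_{\V\setminus P}.
\]
Here $P$ runs over the simple paths from $u$ to $v$ (a single vertex if $u=v$), $|P|$ counts vertices, and $a_P$ is the product of the edge weights. Expand each $\det M_{\V\setminus P}$ as above. Every resulting term has valuation $\omega(W)-\nu(w)$, where $W$ is the disjoint union of $P$ and a coverable set.

If $|P|$ is even, then $W$ is coverable. By~\eqref{eq:valdet}, the term has valuation at least $\nu(\det M)-\nu(w)$. If $|P|$ is odd, then $W\setminus\{v\}$ is coverable, and
\[
\omega(W)-\nu(w)=\omega(W\setminus\{v\})-\nu(d_v)\ge\nu(\det M)-\nu(d_v).
\]
Dividing by $\det M$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:undirected}]
Let $A$ be the generic symmetric matrix, and let $x\in\R(a)^n$ lie in the kernel of every $\mathcal O_K$. After clearing denominators, $x\in\R[a]^n$. The vector $X=M^{-1}x$ vanishes on $\J$, so $Z=AX$ lies in $L[a]^n$ by Lemma~\ref{lem:moving}. For every vertex $v$, equation~\eqref{eq:gen} and Lemma~\ref{lem:fixed} give
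\begin{equation}\label{eq:Z}
wZ_v=d_vX_v-x_v,\qquad \nu(X_v)\ge-\max\{\nu(w),\nu(d_v)\}.
\end{equation}
We check the hypotheses of~\eqref{eq:liouville} for $Z_v$.
\begin{itemize}
\item Let $\nu=\nu_0$, or let $\nu=\nu_p$ with $p\nmid w$. Then $\nu(w)=0$ and $\nu(d_v)\ge0$. By~\eqref{eq:Z}, $\nu(d_vX_v)\ge0$, and hence $\nu(Z_v)\ge0$.
\item Let $p\mid w$. Modulo $w$, $\det M$ equals the unit $t^{\alpha_1+\cdots+\alpha_n}$ of $R$, so $\nu_p(\det M)=0$. By Cramer's rule all entries of $X$, and hence of $Z$, have $\nu_p\ge0$.
\item We have $\nu_\infty(w)=-1$, and $\nu_\infty(d_i)<0$ for each $i$ because $\alpha_i>0$ and $\alpha_i\ne1$. By~\eqref{eq:Z}, all entries of $X$, and hence of $Z=AX$, have $\nu_\infty>0$.
\end{itemize}
Therefore $AX=0$, and so $X=D^{-1}x$. In particular $x$ vanishes on $\J$. Write $x^{(c)}$ for the part of $x$ supported on $\V_c$. Then $\sum_cAx^{(c)}/d(\beta_c)=0$. Applying Lemma~\ref{lem:kernels}(i) to the coefficient of each monomial in $a$ gives $Ax^{(c)}=0$ for every $c$.

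Let $\delta$ be the sum in the statement. By Lemma~\ref{lem:symmetric}(ii), the common kernel of the $\mathcal O_K$ over $\R(a)$ has dimension at most $\delta$. So some minor of order $n-\delta$ of some $\mathcal O_K$ is a nonzero polynomial in the symmetric weights. It is then also a nonzero polynomial in the unrestricted weights. At any realization where this minor is nonzero,
\[
\dim\mathcal U(A,\J)\le\delta\le\dim\mathcal S(A,\J).
\]
The second inequality holds because the columns in a set $W$ always have rank at most $\mu(W)$. Together with~\eqref{eq:silent}, this proves the theorem.
\end{IEEEproof}

A component without a probe is unobservable, so we obtain the following criterion.

\begin{corollary}\label{cor:criterion}
For undirected $\mathcal D$, the pair $(\mathcal D,\J)$ is structurally observable if and only if
\begin{enumerate}
\item[(i)] $\J$ meets every connected component, and
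\item[(ii)] for each $c$, the graph $\mathcal B(\V_c\setminus\J)$ has a matching that covers $\V_c\setminus\J$.\fin
\end{enumerate}
\end{corollary}

The matchings of different classes may share rows. This is the gain over the LTI criterion, which asks for a single matching of all unprobed vertices. Given (i), condition (ii) is automatic if the orders are pairwise distinct or if every vertex has a loop. In general it leads to Algorithm~\ref{alg}.

\begin{algorithm}[h]
\small
\KwIn{An undirected graph $\mathcal D$ and its order classes $\V_1,\ldots,\V_r$}
\KwOut{A minimum probe set $\J$}
\textbf{Step 1.} For each $c$, compute a maximum matching of $\mathcal B(\V_c)$.

\textbf{Step 2.} Let $\J'$ be the set of vertices whose columns are left unmatched.

\textbf{Step 3.} Let $\J''$ contain one vertex of each component that misses $\J'$.

\textbf{Step 4.} Return $\J=\J'\cup\J''$.
\caption{Minimum placement on an undirected network}\label{alg}
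\end{algorithm}

\begin{theorem}\label{thm:algorithm}
For undirected $\mathcal D$ and any positive non-integer orders, Algorithm~\ref{alg} solves $\mathcal P_1$ in time $O(n+|\mathcal E|\sqrt n)$. The minimum number of probes is
\[
\sum_{Q}\max\Big\{1,\ \sum_{c=1}^r\big(|Q\cap\V_c|-\mu(Q\cap\V_c)\big)\Big\},
\]
where $Q$ runs over the vertex sets of the connected components.\fin
\end{theorem}

\begin{IEEEproof}
The output satisfies Corollary~\ref{cor:criterion}. It has the stated size, because maximum matchings split over components. Conversely, a feasible set $\J$ meets each $Q$ and satisfies $|(Q\cap\V_c)\setminus\J|\le\mu(Q\cap\V_c)$ for each $c$, so it is at least as large. The graphs $\mathcal B(\V_c)$ have $|\mathcal E|$ edges in total. After isolated rows are discarded, the running time follows from the Hopcroft--Karp algorithm~\cite{hk}.
\end{IEEEproof}

We can also say exactly how much a given number of distinct orders can save. Let $\mathcal N(S)$ be the set of vertices adjacent to some vertex of $S$.

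\begin{corollary}
Let $\mathcal D$ be undirected and connected. Over all assignments of $r$ given distinct orders to its vertices, the least number of probes needed is $\max\{1,\ \max_{S\subseteq\V}(|S|-r|\mathcal N(S)|)\}$.\fin
\end{corollary}

\begin{IEEEproof}
Replace each row of $\mathcal B(\V)$ by $r$ copies, one for each order. Matchings of the classes combine into a matching of this graph. Conversely, a matching of this graph assigns a class to each matched column. Hence the maximum of $\sum_c\mu(\V_c)$ is its matching number. By the deficiency form of Hall's theorem, this number is $n-\max_S(|S|-r|\mathcal N(S)|)$.
\end{IEEEproof}

We now turn to directed networks. If all orders equal $\alpha$, then $wX=\sum_{k\ge0}z(\alpha)^{k+1}A^kx_0$. Observability is then that of the LTI pair $(A,\mathbb I_n^{\J})$, and $\mathcal P_1$ is solved in polynomial time by~\cite{pka}. For the rest of this section, fix two distinct positive non-integers $\alpha,\beta$, named as in Lemma~\ref{lem:kernels}(ii). Put $z=z(\alpha)$ and $\zeta=z(\beta)$.

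\begin{definition}
A \emph{comb} is an acyclic digraph consisting of a \emph{spine} $p_h\to\cdots\to p_1\to p_0$ and disjoint \emph{teeth}. Tooth $u$ has a length $\ell_u\ge1$ and a support $E_u\subseteq\{0,\ldots,h\}$. It is a path $q_{u,\ell_u-1}\to\cdots\to q_{u,0}$, together with an edge from its \emph{head} $q_{u,0}$ to $p_e$ for each $e\in E_u$. The heads have order $\beta$, and all other vertices have order $\alpha$.\fin
\end{definition}

Consider a realization of a comb with nonzero weights. Rescaling the state variables does not affect observability, so we may assume that the weights along the spine and along the paths of the teeth equal $1$. Let $b_{u,e}$ be the weight of $q_{u,0}\to p_e$, which can be any nonzero number. For an initial state $x$, put
\[
f_u(z)=\sum_{e\in E_u}b_{u,e}z^e,\qquad g_u(z)=\sum_{0\le j<\ell_u}x_{q_{u,j}}z^j .
\]
We specify a tooth by its length and its polynomial $f_u$, and take the spine just long enough.

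\begin{lemma}\label{lem:comb}
The state $x$ is unobservable from $p_0$ if and only if it vanishes on the spine and
\begin{equation}\label{eq:syzygy}
\sum_uf_u(z)\,g_u(z)=0
\end{equation}
as a polynomial in $z$.\fin
\end{lemma}

\begin{IEEEproof}
With $Y=wX$, equation~\eqref{eq:gen} reads $Y_i=z(\alpha_i)\,(x_i+(AY)_i)$. Solving along each tooth gives $Y_{q_{u,0}}=\zeta g_u(z)$. Solving along the spine then gives
\begin{equation}\label{eq:spine}
Y_{p_j}=z^{1-j}\Big(\sum_{e\ge j}x_{p_e}z^e+\zeta\sum_ug_u(z)\sum_{e\in E_u,\ e\ge j}b_{u,e}z^e\Big).
\end{equation}
Take $j=0$. Since $\zeta\notin\R(z)$ and $z$ is transcendental, $Y_{p_0}=0$ exactly when both $\sum_ex_{p_e}z^e$ and $\sum_uf_ug_u$ are the zero polynomial.
\end{IEEEproof}

Each weight $b_{u,e}$ belongs to a single edge, yet it occurs in $\ell_u$ coefficients of~\eqref{eq:syzygy}. This lets independent weights simulate repeated variables.

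\begin{theorem}\label{thm:edmonds}
Fix any two distinct positive non-integer orders. Edmonds' problem reduces in polynomial time to deciding the structural observability of an acyclic digraph with these two orders and one probe. If both orders are rational, there is also a polynomial-time reduction in the other direction, for all digraphs and all probe sets.\fin
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:normal}, we may assume that the input is $B(\xi)=(\xi_{\kappa(i,j)})_{0\le i,j<s}$, where $\kappa(i,j)\in\{0,\ldots,m\}$ and $\xi_0=0$. Put $\varepsilon_k=z^{2s^2k}$, and call the monomials $\varepsilon_kz^e$ with $0\le e<2s^2$ \emph{block} $k$. Build a comb with the teeth
\begin{align*}
f_*&=\varepsilon_{m+1}\sum_{i<s}\phi_iz^{si},&\ell_*&=s,\\
f_k&=\rho_k\varepsilon_k+\sigma_k\varepsilon_{m+1}+\tau_k\varepsilon_{m+2},&\ell_k&=s^2\qquad(0\le k\le m),\\
f_\circ&=\chi\,\varepsilon_{m+2}+\varepsilon_{m+3}\sum_{j<s}\psi_jz^{s-1-j},&\ell_\circ&=s^2.
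\end{align*}
Here $\tau_0=0$, meaning that this edge is absent, and all other coefficients are independent nonzero weights. Add one tooth of length $1$, called a \emph{mask}, supported on each of the following monomials:
\begin{itemize}
\item $\varepsilon_{\kappa(i,j)}z^{si+j}$, for $0\le i,j<s$;
\item every monomial of block $m+3$ except the $\varepsilon_{m+3}z^{si+s-1}$ with $0\le i<s$.
\end{itemize}
The comb has $O((m+1)s^2)$ vertices.

We solve~\eqref{eq:syzygy} block by block. The length bounds ensure that no product overflows its block. The equation at a masked monomial determines the state of that mask and imposes nothing else. Write $g_*=\sum_{j<s}\gamma_jz^j$.

For $0\le k\le m$, block $k$ says that $g_k$ involves only the exponents $si+j$ with $\kappa(i,j)=k$. These sets of exponents partition $\{0,\ldots,s^2-1\}$. Block $m+1$ is therefore equivalent to
\[
g_k=-\frac1{\sigma_k}\sum_{\kappa(i,j)=k}\phi_i\gamma_jz^{si+j}\qquad(0\le k\le m).
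\]
Set $\xi_k=\tau_k/\sigma_k$. Block $m+2$ is then equivalent to
\[
g_\circ=\frac1\chi\sum_{i,j}\phi_i\,B_{ij}(\xi)\,\gamma_j\,z^{si+j}.
\]
In block $m+3$, the exponent $(si'+j)+(s-1-j')$ equals $si+s-1$ only when $i'=i$ and $j'=j$, because $|j-j'|<s$. The unmasked equations of this block are thus
\[
\frac{\phi_i}{\chi}\sum_jB_{ij}(\xi)\,\psi_j\gamma_j=0\qquad(0\le i<s).
\]
By Lemma~\ref{lem:comb}, the unobservable subspace is isomorphic to $\ker B(\xi)$. The ratios $\xi_1,\ldots,\xi_m$ range over all nonzero values. Hence the comb is structurally observable from $p_0$ if and only if $\det B$ is a nonzero polynomial.

For the converse, let the orders be rational and put $K=\binom{n+2}{3}$. By Lemma~\ref{lem:horizon}, observability means that the recursion in~\eqref{eq:system} for $k\le K-2$, together with $y_0=\cdots=y_{K-1}=0$, has only the zero solution $(x_0,\ldots,x_{K-1})$. The matrix of this linear system has polynomial size. Its entries are affine in the weights, with rational coefficients of polynomial bit length. If it has fewer rows than columns, the answer is negative. Otherwise, append columns of new variables to make it square. Its determinant is nonzero exactly when the original columns are generically independent. Clearing denominators and homogenizing gives an instance of Edmonds' problem.
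\end{IEEEproof}

Thus any criterion for directed networks that can be checked in deterministic polynomial time, for instance through paths and matchings, would derandomize Edmonds' problem. Placement is hard for a separate reason.

\begin{theorem}\label{thm:cover}
There is a constant $c_1>0$ such that, for any two fixed distinct positive non-integer orders, approximating $\mathcal P_1$ within a factor $c_1\ln n$ is NP-hard, even on acyclic digraphs.\fin
\end{theorem}

\begin{IEEEproof}
Let $S_1,\ldots,S_m$ be sets with union $\{1,\ldots,N\}$. Take a spine with $h=mN$, and call its positions $(k-1)N+1,\ldots,kN$ \emph{segment} $k$. For each set $S_k$, add a tooth of length $N$ with support $\{(k-1)N+1\}$. For each element $e$, add a tooth of length $1$ with support $\{(k-1)N+e:\ e\in S_k\}$. The comb has $n=2mN+N+1$ vertices. Fix any nonzero weights.

Let $\gamma_e$ be the initial state of the tooth of $e$, and let $b_{e,k}$ be the weight of its edge into segment $k$. Let $b_k$ be the weight of the edge from the tooth of $S_k$ to the spine. Equation~\eqref{eq:syzygy} splits by segments into
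\begin{equation}\label{eq:segments}
b_k\,g_k(z)=-\sum_{e\in S_k}b_{e,k}\,\gamma_e\,z^{e-1}\qquad(1\le k\le m).
\end{equation}
So the states unobservable from $p_0$ are freely parametrized by $\gamma\in\R^N$. A probe at the head of the tooth of $S_k$ forces $g_k=0$, and hence $\gamma_e=0$ for all $e\in S_k$. A cover by $\tau$ sets therefore gives a feasible placement of $\tau+1$ probes.

Conversely, let $\J$ be feasible. It contains $p_0$, which has no outgoing edge. To each probe on segment $k$ or on the tooth of $S_k$, associate $S_k$. To a probe on the tooth of an element, associate any set containing that element. Suppose that these sets miss an element $e$. Consider the state unobservable from $p_0$ for which $\gamma$ is the $e$-th unit vector. Its trajectory vanishes on the teeth of the other elements, and on the tooth of $S_k$ whenever $e\notin S_k$. It also vanishes on segment $k$ whenever $e\notin S_k$. Indeed, in~\eqref{eq:spine} the lower segments do not appear, segment $k$ receives no signal from the teeth, and the contribution of each higher segment cancels by~\eqref{eq:segments}. This state is thus unobservable from $\J$ for every choice of nonzero weights, a contradiction. Hence $\J$ yields a cover by at most $|\J|-1$ sets.

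The minimum number of probes is therefore $\tau^*+1\le2\tau^*$, where $\tau^*$ is the size of a minimum cover. An approximation within $c_1\ln n$ yields a cover of size at most $2c_1\tau^*\ln n$. Since $\ln n=O(\ln(m+N))$, the claim follows from the hardness of set cover.
\end{IEEEproof}

For two rational orders, a randomized algorithm matches this bound up to a constant. Put $K=\binom{n+2}3$ and draw the weights uniformly from $\{1,\ldots,2^{n+2}nK\}$. The minors of $\mathcal O_K$ have degree at most $nK$. By the Schwartz--Zippel lemma, with probability at least $3/4$ all $2^n$ probe sets attain their generic rank. This rank is a monotone submodular function of $\J$, so the usual greedy selection is within a factor $1+\ln n$ of the optimum~\cite{wolsey,olshevsky}.

\section{AN ILLUSTRATIVE EXAMPLE}\label{sec:example}

Consider an undirected star without loops, with one hub and $63$ leaves. Suppose that the leaves carry $r'$ distinct orders. In each class, only one leaf can be matched to the hub. By Theorem~\ref{thm:algorithm}, the minimum number of probes is $\max\{1,63-r'\}$. It is $62$ when the orders are equal and $1$ when they are pairwise distinct. If the orders are non-integer multiples of $0.01$ in $[0.97,1.28]$, then $r'\le31$, and at least $32$ probes are needed.

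In all these cases the criterion of~\cite[Theorem~3]{source} accepts a single probe, because the graph is connected and the patterns of the $G_k$ together contain the whole diagonal. That criterion is therefore not sufficient, however long the horizon. This star is a constructed example, and we make no claim about the graph estimated in~\cite{source}.

To see the effect of direction, shrink the star to two arms and extend each arm by one vertex:
\[
1\to2\to3\leftarrow4\leftarrow5,\qquad \J=\{3\},\qquad \alpha_1=\alpha_4\ne\alpha_2=\alpha_5 .
\]
Every vertex reaches the probe, and each class satisfies the matching condition of Corollary~\ref{cor:criterion}. However, vertices $1$ and $5$ produce outputs proportional to $w^2/(d_1d_2d_3)$ and $w^2/(d_5d_4d_3)$, and these two series are equal. No realization is observable. For $\theta=0$ the same happens whenever $\alpha_1+\alpha_2=\alpha_4+\alpha_5$, even with pairwise distinct orders, as in $1.10+1.20=1.05+1.25$. If the four edges are made undirected, Corollary~\ref{cor:criterion} shows that the central probe suffices in both cases.

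\section{CONCLUSIONS AND FURTHER RESEARCH}\label{sec:conclusions}

With generic weights and a long enough recording, the cost of coincidences among the orders of an undirected network is measured by matching deficiencies, one for each order. Arithmetic relations other than equality play no role. In a directed network, two orders already make placement hard to approximate, and make the feasibility of one probe as hard as Edmonds' problem. Transposing~\eqref{eq:gen} gives the corresponding statements for reachability with dedicated actuators.

Two questions remain open. The horizon in Lemma~\ref{lem:horizon} is polynomial in $n$ for a bounded number of orders, but we have not determined the shortest horizon at which Theorem~\ref{thm:undirected} holds. Our results are also statements about exact rank. A quantitative version would describe how estimation deteriorates when two orders that Corollary~\ref{cor:criterion} needs to be distinct approach each other.

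\end{document}
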